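\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Isotropic Kernels that Allow Variable Deletion:\\ Analyticity and its Exact Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reproducing kernel Hilbert space (RKHS) of a power series kernel is closed under shrinking and deleting variables. This invariant property underlies the kernel garrote of Matsui et al. We ask whether power series are necessary for it, and answer the question for all continuous rotation-invariant kernels on the unit ball of $\R^d$.
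Let $2\le s<d$. We prove that a function belongs to some such RKHS on which setting $d-s$ variables to zero has norm at most $M$ if and only if it extends holomorphically to
\[
 \{z\in\Cb^d:\ |z|^2+\rho\,|1-z^Tz|<1\},\qquad \rho=\sqrt{1-M^{-4/(d-s)}}.
\]
No differentiability is assumed, and a kernel in closed form attains the bound.
The value $M=1$ characterizes the dot-product power series kernels, and a bound independent of $s$ and $d$ characterizes them up to equivalence of norms.
We also show that no nonconstant radial kernel in two or more variables has the invariant property.
\end{abstract}

\section{Introduction}

A simple way to select variables in a fitted function $f$ is to replace it by $f_\xi(x)=f(\xi_1x_1,\ldots,\xi_dx_d)$ and look for a sparse $\xi\in[0,1]^d$. Matsui, Kumagai, Kanamori, Nishikimi and Kanamori \cite{matsui} analyzed this kernel version of Breiman's non-negative garrote \cite{breiman}. Their consistency proof uses the \emph{invariant property}: $f_\xi$ stays in the RKHS that contains $f$. They observed that power series kernels (PS-kernels) \cite{zwicknagl} have this property and that the Gaussian kernel lacks it.

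PS-kernels restrict the target severely, because its Taylor series at the origin must converge on the whole domain. Even the Runge function $1/(1+25x_1^2)$ is excluded. One would like a larger model with the same invariance, for instance one built from a Mat\'ern kernel or a neural network kernel. These kernels, like the polynomial and exponential kernels of \cite{matsui}, are \emph{isotropic}, that is, unchanged when both arguments are rotated together. Which targets can an isotropic kernel with the invariant property represent?

In this paper we answer the question exactly for $d\ge3$. If the RKHS of a continuous isotropic kernel is closed under setting one variable to zero, then all its members are real analytic. The norm of the deletion map determines a complex domain to which they extend, and every holomorphic function on that domain can be represented with the same bound. Thus local power series are necessary, but a single power series on the whole domain is not. For example, among isotropic spaces containing the Runge function, the least possible norm of deleting $d-s$ variables is $(13/5)^{(d-s)/2}$.

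Section~\ref{sec:setup} states the problem, and Section~\ref{sec:kernels} constructs the kernels that turn out to be extremal. Section~\ref{sec:theory} contains the main results. Section~\ref{sec:examples} applies them and shows that their hypotheses are needed. Section~\ref{sec:conclusion} discusses open problems. The proofs are in the appendices.

\subsection{Related Work}

The obstruction for the Gaussian kernel noted in \cite{matsui} is that its RKHS contains no nonzero constant \cite{shs}. Minh \cite{minh} extended this to polynomials, and Dette and Zhigljavsky \cite{dz} to a large class of smooth translation-invariant kernels. Karvonen \cite{karvonen} gave conditions on the spectral density both for exclusion and for inclusion of polynomials. This obstruction says nothing about spaces that do contain polynomials, such as Mat\'ern and Gevrey spaces on a bounded domain. Theorem~\ref{thm:radial} covers all continuous radial kernels, and Theorem~\ref{thm:main} does not require translation invariance.

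Ikeda, Ishikawa and Sawano \cite{iis} proved that bounded composition operators have affine symbols for a class of analytic translation-invariant kernels. Colbrook et al.\ \cite{colbrook} studied invariance under composition for the Gaussian RKHS and other function spaces. Such results start from a space and describe the admissible maps. We start from one map and derive the regularity of the space. Donhauser, Wu and Yang \cite{dwy} showed that, for certain sequences of rotation-invariant kernels, the norms of sparse product functions diverge with the dimension. Our bounds concern the deletion operator and are exact in each dimension.

The closest method comes from rigidity theory. A function of $u^Tv$ on a sphere that factors boundedly through a Hilbert space is automatically regular, to a finite order depending on the dimension. This idea is due to Lafforgue \cite{lafforgue}, and was developed by Lafforgue and de la Salle \cite{ls} and by Parcet, Ricard and de la Salle \cite{prs}. We borrow it. Our function is also a semigroup, and this lets us obtain analyticity with a sharp angle, even when the sphere is a circle. For the converse we use Fock spaces \cite{bargmann} and the expansion of holomorphic functions in exponential series, which goes back to Leont'ev; see \cite{mm}. Theorem~\ref{thm:ps} is related to Schoenberg's description of dot-product kernels \cite{schoenberg}, but here the dot-product form is a conclusion.

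\section{Problem Setup}\label{sec:setup}

Let $B=B_d$ be the open unit ball of $\R^d$, and let $e_1,\ldots,e_d$ be the standard basis. For $z,w\in\Cb^d$ we write $z^Tw=\sum_jz_jw_j$ and $|z|^2=z^T\bar z$. A \emph{kernel} is a nonzero continuous Hermitian positive semidefinite function $k$ on $B\times B$. Its complex RKHS is $\Hc_k$. We write $k\preceq k'$ if $k'-k$ is positive semidefinite.

For a real matrix $L$ with operator norm $\|L\|\le1$, put $C_Lf=f\circ L$ and $k^L(x,y)=k(Lx,Ly)$. If $C_L$ maps $\Hc_k$ into itself, it is bounded by the closed graph theorem. With $(f\otimes\bar f)(x,y)=f(x)\overline{f(y)}$, we have the standard equivalences \cite{paulsen}
\begin{align}
 f\in\Hc_k\text{ and }\|f\|^2\le c\quad&\Longleftrightarrow\quad f\otimes\bar f\preceq ck,\label{eq:member}\\
 \|C_L\|\le M\quad&\Longleftrightarrow\quad k^L\preceq M^2k.\label{eq:comp}
\end{align}

\subsection{Isotropic kernels and the deletion constant}

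The kernel is \emph{isotropic} if $k^U=k$ for all $U\in O(d)$. Each $C_U$ is then unitary. Let $P_sx=(x_1,\ldots,x_s,0,\ldots,0)$ for $1\le s<d$. We define the \emph{deletion constant}
\[
 M_s(k)=\|C_{P_s}\|,
\]
with $M_s(k)=\infty$ if $C_{P_s}$ does not preserve $\Hc_k$. For an isotropic kernel $M_s(k)\ge1$, since $C_{P_s}$ is a nonzero idempotent. The invariant property implies $M_s(k)<\infty$ for every $s$.

\subsection{Dot-product power series kernels}

A PS-kernel is a series $\sum_\gamma w_\gamma x^\gamma y^\gamma$ over multi-indices, with $w_\gamma\ge0$. We require convergence only on $B\times B$. By a \emph{dot-product PS-kernel} we mean
\[
 k(x,y)=\phi(x^Ty),\qquad \phi(t)=\sum_{n\ge0}a_nt^n\quad(|t|<1),\qquad a_n\ge0 .
\]
These are isotropic PS-kernels. They satisfy $\|f_\xi\|\le\|f\|$ for all $\xi\in[0,1]^d$ \cite{matsui}, so $M_s(k)=1$.

\section{Isotropic Kernels with the Invariant Property}\label{sec:kernels}

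Fix $0\le\rho<1$, and let $n(\xi)$ be the number of indices with $\xi_j<1$. We consider the following quantitative form of the invariant property:
\begin{equation}\label{eq:inv}
 \|g_\xi\|\le(1-\rho^2)^{-n(\xi)/4}\,\|g\|\qquad\text{for all }g\in\Hc_k,\ \xi\in[0,1]^d .
\end{equation}
By \eqref{eq:comp}, this condition is preserved by sums, positive mixtures and complex conjugation of kernels.

\subsection{Mehler-Type Kernels}

For $t>0$ and $b\in\Cb$, define the isotropic kernel
\[
 K_{t,b}(x,y)=\exp\Big\{t\Big[x^Ty-1+\frac b2(|x|^2-1)+\frac{\bar b}2(|y|^2-1)\Big]\Big\}.
\]
It is a multiple of the exponential kernel for $b=0$, and it is the Gaussian kernel for $b=-1$. The values in between give rescaled Mehler kernels.

\begin{lem}\label{lem:mehler}
If $|b|\le\rho$, then $K_{t,b}$ satisfies \eqref{eq:inv}.
\end{lem}

The proof is in Appendix~\ref{app:mehler}. On the path from the exponential kernel to the Gaussian kernel, the invariant property therefore fails only at the endpoint.

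\subsection{A Closed-Form Mixture and its Domain}

Mixing over $t>0$ and $|b|=\rho$ gives a real kernel satisfying \eqref{eq:inv}:
\begin{equation}\label{eq:krho}
 k_\rho(x,y)=\int_0^{2\pi}\!\!\int_0^\infty K_{t,\rho e^{i\theta}}(x,y)\,dt\,\frac{d\theta}{2\pi}
 =\frac1{\sqrt{(1-x^Ty)^2-\rho^2(1-|x|^2)(1-|y|^2)}} .
\end{equation}
To verify the formula, put $A=1-x^Ty$, $p=1-|x|^2$ and $p'=1-|y|^2$, so that $A\ge(p+p')/2>0$. The inner integral is $[A+\rho(e^{i\theta}p+e^{-i\theta}p')/2]^{-1}$. Expanding it in a geometric series and averaging gives $A^{-1}\sum_n\binom{2n}{n}(\rho^2pp'/4A^2)^n=(A^2-\rho^2pp')^{-1/2}$.

The domain associated with this kernel is
\[
 \Omega_\rho=\{z\in\Cb^d:\ |z|^2+\rho\,|1-z^Tz|<1\}.
\]
It is the set where $\max_{|b|\le\rho}q_b<0$, for the convex quadratics
\[
 q_b(z)=|z|^2-1+\re\big(b(z^Tz-1)\big).
\]
Hence $\Omega_\rho$ is convex, and $\Omega_\rho\cap\R^d=B$. The set $\Omega_0$ is the complex unit ball, and $\overline{\Omega_\rho}$ decreases to $\overline B$ as $\rho\to1$. The largest ball about the origin in $\Omega_\rho$ has radius
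\begin{equation}\label{eq:radius}
 r_\rho=\sqrt{\frac{1-\rho}{1+\rho}},\qquad\text{and}\qquad (1-\rho^2)^{-1/2}=\frac{r_\rho+r_\rho^{-1}}2 .
\end{equation}

\section{Theoretical Results: Invariance and Analyticity}\label{sec:theory}

The results of this section are proved in Appendix~\ref{app:proofs}. The first says that no isotropic kernel does better than mixtures of the $K_{t,b}$.

\begin{thm}\label{thm:main}
Let $2\le s<d$ and $0\le\rho<1$. For $f:B\to\Cb$, the following are equivalent.
\begin{itemize}
\item[(a)] $f\in\Hc_k$ for an isotropic kernel $k$ with $M_s(k)\le(1-\rho^2)^{-(d-s)/4}$.
\item[(b)] $f$ extends holomorphically to $\Omega_\rho$.
\item[(c)] $f\in\Hc_k$ for a real isotropic kernel $k$ satisfying \eqref{eq:inv}.
\end{itemize}
\end{thm}

The main step is (a)$\Rightarrow$(b). A rotation followed by a deletion shrinks one variable. The resulting semigroup factors through a unitary representation, and this forces it to be analytic in a sector of half-angle $\arccos\rho$. Complex shrinkings in different directions then carry real points through $\Omega_\rho$.

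The kernel in (c) depends on $f$. The single kernel $k_\rho$ covers every target that is holomorphic slightly beyond $\Omega_\rho$.

\begin{thm}\label{thm:extremal}
Let $d\ge3$. (i) Every member of $\Hc_{k_\rho}$ extends holomorphically to $\Omega_\rho$, and every function holomorphic near $\overline{\Omega_\rho}$ belongs to $\Hc_{k_\rho}$. (ii) For $2\le s<d$, we have $M_s(k_\rho)=(1-\rho^2)^{-(d-s)/4}$.
\end{thm}

In particular, any function that is real analytic near $\overline B$ lies in $\Hc_{k_\rho}$ for $\rho$ close to $1$. The next theorem identifies what is special about PS-kernels.

\begin{thm}\label{thm:ps}
(i) Let $2\le s<d$. An isotropic kernel has $M_s(k)=1$ if and only if it is a dot-product PS-kernel.

(ii) Let $k^{(d)}$, $d\ge1$, be isotropic kernels on $B_d$ such that $k^{(d)}$ is the restriction of $k^{(d+1)}$ to $B_d\times\{0\}$, and let $M<\infty$. Then $M_s(k^{(d)})\le M$ for all $1\le s<d$ if and only if there is a power series $\phi$ with non-negative coefficients such that
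\[
 \phi(x^Ty)\preceq k^{(d)}(x,y)\preceq M^2\phi(x^Ty)\qquad\text{for all }d .
\]
\end{thm}

Adding translation invariance leaves only the constant kernels, on any domain with interior.

\begin{thm}\label{thm:radial}
Let $1\le s<d$, and let $k(x,y)=\varphi(|x-y|)$ be continuous, positive semidefinite on $\R^d$ and nonconstant. Let $Z\subset\R^d$ have nonempty interior and satisfy $P_sZ\subset Z$. Then the RKHS of $k$ on $Z$ is not closed under $f\mapsto f\circ P_s$.
\end{thm}

Kernel feature learning uses models $f(Lx)$ with a general matrix $L$; see, for example, \cite{chen}. For the corresponding invariance, isotropy need not be assumed.

\begin{cor}\label{cor:linear}
Let $d\ge3$, and let $k$ be any kernel such that $C_L\Hc_k\subset\Hc_k$ whenever $\|L\|\le1$. Then all members of $\Hc_k$ extend holomorphically to a common $\Omega_\rho$. If the same hypothesis holds for a continuous kernel on $\R^d$, then all members are entire.
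\end{cor}

\section{Examples}\label{sec:examples}

\subsection{Particular Targets and Kernels}

Let $2\le s<d$ and let $k$ be isotropic. Suppose that some $f\in\Hc_k$ has no holomorphic continuation from the origin to any complex ball $\{|z|<r'\}$ with $r'>r$, where $0<r<1$. By Theorem~\ref{thm:main} and \eqref{eq:radius},
\[
 M_s(k)\ge\Big(\frac{r+r^{-1}}2\Big)^{(d-s)/2}.
\]
One such function thus makes the deletion constant exponential in the number of deleted variables.

The bound is attained by $f(x)=1/(r^2+x_1^2)$. Indeed, $q_{-\rho}(z)<0$ implies $|\im z|<r_\rho$, so $f$ is holomorphic on $\Omega_\rho$ when $r_\rho=r$. Taking $r=1/5$ gives the constant $(13/5)^{(d-s)/2}$ of the Introduction.

The degree-one arc-cosine kernel of a ReLU layer \cite{cho} is isotropic and satisfies $k(\tau y,y)=\max\{\tau,0\}|y|^2$. Its RKHS contains non-analytic functions, so $M_s(k)=\infty$ for $2\le s<d$. Theorem~\ref{thm:radial} excludes the Laplace, Mat\'ern, Wendland and inverse multiquadric kernels. It also excludes the Gaussian kernel plus a constant, which would be the obvious repair of the obstruction in \cite{matsui}.

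\subsection{Necessity of the Hypotheses}

Isotropy cannot be dropped from Theorem~\ref{thm:main}. Consider the anchored Sobolev kernel
\[
 k(x,y)=\prod_{j=1}^d\Big(1+\frac{|x_j|+|y_j|-|x_j-y_j|}2\Big).
\]
Scaling multiplies the second term of the $j$-th factor by $\xi_j$. Hence $\|f_\xi\|\le\|f\|$ by \eqref{eq:comp} and the Schur product theorem, although $k(\cdot,y)$ is not differentiable for $y\ne0$.

The condition $s\ge2$ is also needed. Consider the functions $f(x)=|x|^{d+1/2}F(x/|x|)$, where $F$ is an even function in the Sobolev space $H^d(S^{d-1})$, with the rotation-invariant norm of $F$. They form the RKHS of an isotropic kernel. We have $f\circ P_1=F(e_1)|x_1|^{d+1/2}$, and this function belongs to the space because $|u_1|^{d+1/2}$ is $C^d$ on the sphere. Thus $M_1(k)<\infty$ does not imply analyticity.

\section{Concluding Remarks}\label{sec:conclusion}

For isotropic kernels in three or more variables, the invariant property forces analyticity, and the deletion constant determines exactly which targets can be represented. The kernels $k_\rho$ extend the reach of the invariant property to all targets analytic near the closed ball, at the least possible cost in the norm. Our results concern closure of the model. They do not rule out consistent variable selection by methods that leave the original RKHS.

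Two questions remain. We have characterized the representable functions, but have not described all kernels with a given deletion constant $M>1$ in a fixed dimension. We also do not know how $\rho$ should be chosen from data when $k_\rho$ is used in the garrote.

\appendix

\section{Analyticity of the Scaling Semigroup}\label{app:semigroup}

In this appendix $k$ is isotropic, $1\le s<d$, $m=d-s$, and $M_s(k)\le M=(1-\rho^2)^{-m/4}$. Write $\Hc=\Hc_k$ and $P=P_s$, and put
\[
 \alpha=\arccos\rho\in(0,\pi/2],\qquad \Sigma_\alpha=\{t\in\Cb\setminus\{0\}:|\arg t|<\alpha\}.
\]
Then $\sin\alpha=M^{-2/m}$. Let $\Gc=\{g\in\Hc:g=g\circ P\}$. This is a closed subspace on which $O(s)$ acts unitarily. For $c\in[-1,1]$, set $D_cg(x)=g(cx_1,x_2,\ldots,x_d)$.

For a unit vector $u\in\mathrm{span}(e_1,e_{s+1},\ldots,e_d)$, choose $U_u\in O(d)$ that sends $e_1$ to $u$ and fixes $e_2,\ldots,e_s$. Plane rotations give a choice that is continuous on $\{u:u^Te_1>0\}$. The matrix $PU_u^TU_vP$ is $P$ with its first diagonal entry replaced by $u^Tv$. Therefore
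\begin{equation}\label{eq:factor}
 D_{u^Tv}\,g=C_PC_{U_v}C_{U_u^T}\,g,\qquad g\in\Gc .
\end{equation}
In particular $\|D_c\|\le M$ on $\Gc$, and the same holds for the scaling of each of the first $s$ coordinates. The singular value decomposition then gives
\begin{equation}\label{eq:rank}
 \|f\circ L\|\le M^{s+1}\|f\|\qquad\text{for }f\in\Hc,\ \|L\|\le1,\ \operatorname{rank}L\le s .
\end{equation}

The members of $\Hc$ are continuous and the kernel sections span a dense subspace. Hence the bounded semigroup $T(t)=D_{e^{-t}}$, $t\ge0$, on $\Gc$ is weakly continuous, and so strongly continuous \cite[Theorem I.5.8]{en}. Likewise the unitary operators $C_U$ depend strongly continuously on $U$.

\begin{lem}\label{lem:sector}
$T$ extends to an operator-norm holomorphic function on $\Sigma_\alpha$.
\end{lem}

\begin{proof}
Let $-A$ be the generator of $T$, and fix $\omega\in(\pi/2-\alpha,\pi/2)$. We claim that there are $c,r_0>0$ such that
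\begin{equation}\label{eq:lower}
 \|(A-\lambda)g\|\ge c|\lambda|\,\|g\|\qquad\text{for }g\in\mathrm{dom}A,\quad \lambda\in\Lambda=\{|\lambda|\ge r_0,\ |\arg\lambda|\ge\omega\}.
\end{equation}
Otherwise there are unit vectors $g_n$ and numbers $\lambda_n=r_ne^{i\theta_n}$ with $r_n\to\infty$, $\theta_n\to\theta$, $\omega\le|\theta|\le\pi$ and $\|(A-\lambda_n)g_n\|=o(r_n)$. The identity
\[
 T(t)g-e^{-\lambda t}g=-\int_0^te^{-\lambda(t-\tau)}T(\tau)(A-\lambda)g\,d\tau
\]
shows that
\begin{equation}\label{eq:eigen}
 \langle T(t_n)g_n,g_n\rangle\to\exp(-e^{i\theta}t)\qquad\text{whenever }t_n\ge0\text{ and }r_nt_n\to t<\infty .
\end{equation}
Identify $\R^m$ with the last $m$ coordinates. For $a,a'\in\R^m$, put
\[
 u_n(a)=\frac{e_1+\sqrt{2/r_n}\,a}{\sqrt{1+2|a|^2/r_n}},\qquad
 \Phi_n(a,a')=\langle D_{u_n(a)^Tu_n(a')}\,g_n,g_n\rangle .
\]
We have $-r_n\log(u_n(a)^Tu_n(a'))\to|a-a'|^2$. By \eqref{eq:eigen}, $\Phi_n(a,a')\to\exp(-e^{i\theta}|a-a'|^2)$. Since $|\Phi_n|\le M$, it follows that $\cos\theta\ge0$.

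By \eqref{eq:factor}, $\Phi_n(a,a')=\langle X_n(a),Y_n(a')\rangle$, where
\[
 X_n(a)=C_{U_{u_n(a)}^T}g_n,\qquad Y_n(a')=C_{U_{u_n(a')}^T}C_P^*g_n .
\]
These are continuous $\Hc$-valued functions with $\|X_n(a)\|=1$ and $\|Y_n(a')\|\le M$. Let $\psi(a)=e^{-\mu|a|^2}$ with $\re\mu>0$. Its Fourier transform is bounded by $(\pi/|\mu|)^{m/2}$. By Plancherel's theorem, this number bounds the norm of convolution with $\psi$ on $L^2(\R^m;\Hc)$. Thus, for any cube $I\subset\R^m$,
\[
 \Big|\frac1{|I|}\int_I\int_I\psi(a-a')\Phi_n(a,a')\,da\,da'\Big|\le M\Big(\frac\pi{|\mu|}\Big)^{m/2}.
\]
Let $n\to\infty$, and then let the side of $I$ tend to infinity. Dominated convergence gives
\[
 \Big(\frac\pi{|\mu+e^{i\theta}|}\Big)^{m/2}=\Big|\int_{\R^m}e^{-(\mu+e^{i\theta})|a|^2}da\Big|\le M\Big(\frac\pi{|\mu|}\Big)^{m/2}.
\]
This says that $|e^{-i\theta}+1/\mu|\ge\sin\alpha$. Letting $1/\mu\to i\sin\theta$ within the right half-plane, we obtain $\cos\theta\ge\sin\alpha$. But $\cos\theta\le\cos\omega<\sin\alpha$. This proves \eqref{eq:lower}.

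The boundary of the spectrum of $A$ consists of approximate eigenvalues, so it does not meet $\Lambda$. The set $\Lambda$ is connected and contains negative numbers, which are in the resolvent set because $T$ is bounded. Hence $\Lambda$ lies in the resolvent set, and $\|(A-\lambda)^{-1}\|\le1/(c|\lambda|)$ there.

Put $\gamma=r_0/\sin\omega$. If $|\arg\lambda|\ge\omega$, then $\lambda-\gamma\in\Lambda$ and $|\lambda-\gamma|\ge|\lambda|\sin\omega$. So $\lambda(A+\gamma-\lambda)^{-1}$ is bounded on $\{|\arg\lambda|\ge\omega\}$. By the generation theorem for sectorial operators \cite[Section II.4.a]{en}, this bound implies that $e^{-\gamma t}T(t)$ extends holomorphically to $\Sigma_{\pi/2-\omega}$. Finally, let $\omega\downarrow\pi/2-\alpha$.
\end{proof}

For the rest of this appendix, assume $s\ge2$. Let $T_j(t)$, $j\le s$, denote the corresponding holomorphic semigroup for the $j$-th coordinate.

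\begin{lem}\label{lem:origin}
There is $\delta_0>0$ such that every $f\in\Hc$ agrees on $\{|x|<\delta_0\}$ with a function holomorphic on $\{z\in\Cb^d:|z|<\delta_0\}$.
\end{lem}

\begin{proof}
For $g\in\Gc$, consider
\[
 (w_1,w_2)\mapsto\big(T_1(-\log2w_1)\,T_2(-\log2w_2)\,g\big)(\tfrac12,\tfrac12,0,\ldots,0).
\]
By Lemma~\ref{lem:sector}, there are $\delta\in(0,1/8)$ and $C$ such that this function is holomorphic and bounded by $C\|g\|$ for $|w_1-\frac14|,|w_2-\frac14|<2\delta$. At real points it equals $g(w_1,w_2,0,\ldots,0)$.

Put $r_*=\sqrt2/4$. Let $f\in\Hc$, $\big||x|-r_*\big|<\delta$ and $|v|=1$. After an orthogonal change of variables, $x=|x|(e_1+e_2)/\sqrt2$ and $v\in\mathrm{span}(e_1,e_2)$. Taking $g=f\circ P$, we see that $\tau\mapsto f(x+\tau v)$ extends holomorphically to $|\tau|<\delta$, with bound $CM\|f\|$.

Now let $|x|<\delta$ and $|v|=1$. We may assume $x,v\in\mathrm{span}(e_1,e_2)$. Since $2\le s<d$,
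\[
 f(x+\tau v)=(f\circ P)(x+r_*e_d+\tau v).
\]
The previous paragraph applies to $f\circ P$ at the point $x+r_*e_d$. Cauchy's estimate gives
\[
 |\partial_v^nf(x)|\le CM^2\|f\|\,n!\,\delta^{-n}\qquad(|x|<\delta,\ |v|=1).
\]
By Fubini's theorem, these derivatives along lines are also distributional derivatives. The polarization identity
\[
 \partial_{v_1}\cdots\partial_{v_n}=\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\,\partial^n_{\epsilon_1v_1+\cdots+\epsilon_nv_n}
\]
bounds every distributional partial derivative of order $n$ by $CM^2\|f\|(n/\delta)^n\le CM^2\|f\|\,n!(e/\delta)^n$. Hence $f$ is smooth on $\{|x|<\delta\}$, and Taylor's formula proves the claim.
\end{proof}

Let $\Pi_nf$ be the homogeneous term of degree $n$ in the Taylor series of $f\in\Hc$ at the origin. We regard it as a polynomial on $\Cb^d$.

\begin{lem}\label{lem:summation}
Each $\Pi_n$ is a bounded operator on $\Gc$. For $0<r<1$, the operator $g\mapsto g(r\,\cdot)$ on $\Gc$ is an operator-norm limit of finite linear combinations of the $\Pi_n$.
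\end{lem}

\begin{proof}
The function $\Delta(t)=T_1(t)\cdots T_s(t)$ is holomorphic on $\Sigma_\alpha$, and $\Delta(t)g=g(e^{-t}\,\cdot)$ for $t>0$. Take $t_0$ so large that $e^{-t_0}<\delta_0$ and the half-strip $\{\re t>t_0,\ |\im t|<2\pi\}$ lies in $\Sigma_\alpha$. By Lemma~\ref{lem:origin} and the identity theorem, $\Delta(t)g(x)=\sum_ne^{-nt}\Pi_ng(x)$ on this half-strip, for each $x\in B$. Fixing $t_1>t_0$, we get
\[
 \Pi_n=\frac1{2\pi}\int_{-\pi}^{\pi}e^{n(t_1+i\theta)}\Delta(t_1+i\theta)\,d\theta\quad\text{on }\Gc,\qquad\|\Pi_n\|\le Ce^{nt_1}.
\]
Thus $\Delta(t)=\sum_ne^{-nt}\Pi_n$ in operator norm for real $t>t_1$. A continuous linear functional on the bounded operators that annihilates all $\Pi_n$ therefore annihilates $\Delta(t)$ for $t>t_1$. By holomorphy it does so for all $t>0$. The Hahn--Banach theorem completes the proof.
\end{proof}

Identify $\Cb^2$ with the first two coordinates of $\Cb^d$. Call $w\in\Cb^2$ a \emph{bounded point} if there is $C_w$ with $|g(w)|\le C_w\|g\|$ for all polynomials $g\in\Gc$. For a complex vector $z$, put $N(z)=|z|^2$ and $S(z)=z^Tz$. The Gram matrix of $\re z$ and $\im z$ is
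\begin{equation}\label{eq:gram}
 G(z)=\frac12\begin{pmatrix}N+\re S&\im S\\ \im S&N-\re S\end{pmatrix},
\end{equation}
and its eigenvalues are $(N\pm|S|)/2$.

\begin{lem}\label{lem:reach}
For each $z\in\Omega_\rho$, there is a bounded point $w$ such that $G(w)-G(z)$ is positive definite.
\end{lem}

\begin{proof}
For a polynomial $g\in\Gc$ and $t\in\Sigma_\alpha$, the identity theorem gives $T(t)g(x)=g(e^{-t}x_1,x_2,\ldots,x_d)$. Conjugate by rotations of $\R^2$. It follows that if $w$ is bounded, then so is
\begin{equation}\label{eq:move}
 w'=w+(e^{-t}-1)\zeta u,\qquad\zeta=u^Tw,
\end{equation}
for every unit vector $u\in\R^2$ and every $t\in\Sigma_\alpha$.

Choose $\beta\in(0,\alpha)$ with $N(z)+\cos\beta\,|1-S(z)|<1$. There is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$, we can write $1-\sigma e^{i\beta}=e^{-2t}$ with $t\in\Sigma_\alpha$. For this $t$,
\begin{align*}
 S(w')-S(w)&=-\sigma e^{i\beta}\zeta^2,\\
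 N(w')-N(w)&=(|1-\sigma e^{i\beta}|-1)|\zeta|^2\ \ge\ -\sigma|\zeta|^2\cos\beta .
\end{align*}
Suppose that $N(w)-|S(w)|\ge\eta>0$. Then $\re w$ and $\im w$ form a basis of $\R^2$. As $u$ varies, $\zeta$ takes every argument, and $|\zeta|^2\ge\eta/2$. We conclude that, for every $\kappa\in\Cb$ with $|\kappa|\le\sigma_0\eta/2$, there is a bounded point $w'$ with
\begin{equation}\label{eq:step}
 S(w')=S(w)+\kappa,\qquad N(w')\ge N(w)-|\kappa|\cos\beta .
\end{equation}

Real points of the open unit disc are bounded. By \eqref{eq:move}, so is $w_0=r(e^{-t},1)/\sqrt2$ for $0<r<1$ and $t\in\Sigma_\alpha$. Take $r$ close to $1$ and $t$ small and non-real. Then $N_0=N(w_0)$ and $S_0=S(w_0)$ are close to $1$, so that
\[
 N_0>|S_0|,\qquad N_1:=N_0-|S(z)-S_0|\cos\beta>N(z)\ge|S(z)| .
\]
The concave function $N-|S|$ is therefore at least some $\eta>0$ on the segment from $(N_0,S_0)$ to $(N_1,S(z))$. Put $\kappa=(S(z)-S_0)/J$, with $J$ so large that $|\kappa|\le\sigma_0\eta/2$. By induction, \eqref{eq:step} gives bounded points $w_1,\ldots,w_J$ with
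\[
 S(w_j)=S_0+j\kappa,\qquad N(w_j)\ge N_0-j|\kappa|\cos\beta .
\]
The right-hand sides describe a point of the segment, so $N(w_j)-|S(w_j)|\ge\eta$ at each step. The point $w=w_J$ has $S(w)=S(z)$ and $N(w)>N(z)$. Now use \eqref{eq:gram}.
\end{proof}

\section{Some Properties of Mehler-Type Kernels}\label{app:mehler}

The RKHS of $e^{tx^Ty}$ consists of the restrictions of the entire functions with finite Fock norm $\|F\|^2=(t/\pi)^d\int_{\Cb^d}|F|^2e^{-t|z|^2}dV$, where $dV$ is Lebesgue measure \cite{bargmann}. Multiply its members by $\exp\{t(b(z^Tz-1)-1)/2\}$. We find that the RKHS of $K_{t,b}$ consists of the restrictions of the entire functions with
\begin{equation}\label{eq:fock}
 \|f\|_{t,b}^2=(t/\pi)^d\int_{\Cb^d}|f(z)|^2e^{-tq_b(z)}\,dV(z)<\infty .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mehler}]
The measure in \eqref{eq:fock} is a constant multiple of $\gamma^{\otimes d}$, where
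\[
 d\gamma(z)=(t/\pi)e^{-t(|z|^2+\re(bz^2))}dV(z)\quad\text{on }\Cb,\qquad\gamma(\Cb)=(1-|b|^2)^{-1/2}.
\]
For an entire function $g$ of one variable, the sub-mean value property of $|g(z)e^{-tbz^2/2}|^2$ gives $|g(0)|^2\le\int|g|^2d\gamma$. Moreover, $\gamma\otimes\gamma$ is invariant under real rotations of $\Cb^2$. Hence, for $c\in[0,1]$,
\[
 \int|g(cz)|^2d\gamma(z)\le\iint\big|g(cz+\sqrt{1-c^2}\,w)\big|^2d\gamma(w)\,d\gamma(z)=\gamma(\Cb)\int|g|^2d\gamma .
\]
Apply this in each coordinate with $\xi_j<1$.
\end{proof}

For $\zeta\in\Cb^d$, put $E_\zeta(z)=e^{\zeta^Tz}$ and $h(\zeta)=\sup_{z\in\Omega_\rho}\re\zeta^Tz$. Completing the square in \eqref{eq:fock} and using \eqref{eq:member}, we obtain, for $|b|\le\rho$,
\begin{equation}\label{eq:expnorm}
 E_\zeta\otimes\overline{E_\zeta}\preceq(1-\rho^2)^{-d/2}e^{\ell_\zeta(t,b)}K_{t,b},\qquad
 \ell_\zeta(t,b)=\max_{z\in\Cb^d}\{2\re\zeta^Tz-tq_b(z)\}.
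\end{equation}

\begin{lem}\label{lem:dual}
For each $\zeta\ne0$, there are $t>0$ and $|b|\le\rho$ with $\ell_\zeta(t,b)=2h(\zeta)$. They satisfy $h(\zeta)/4\le t\le2h(\zeta)/(1-\rho)$.
\end{lem}

\begin{proof}
The function $q=\max_{|b|\le\rho}q_b$ is convex, $q(0)<0$, and $\overline{\Omega_\rho}=\{q\le0\}$. Lagrange duality gives $t\ge0$ with $\sup_z\{2\re\zeta^Tz-tq(z)\}=2h(\zeta)$, and $t>0$ because $\zeta\ne0$. The function $2\re\zeta^Tz-tq_b(z)$ is concave in $z$ and affine in $b$, and $b$ ranges over a compact disc. The minimax theorem therefore supplies $b$.

Taking $z=0$ in the definition of $\ell_\zeta$ gives $2h(\zeta)\ge t(1-\rho)$. Taking $z=2\bar\zeta/|\zeta|$, where $q_b\le8$, gives $2h(\zeta)\ge4|\zeta|-8t\ge4h(\zeta)-8t$.
\end{proof}

The next lemma is a known fact on exponential series; see \cite{mm} for background. We derive the form we need from the Ehrenpreis--Martineau theorem \cite[Theorem 4.5.3]{hormander}, which contains the following statement.

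\medskip\noindent
{\bf Theorem}: \emph{Let $K\subset\Cb^d$ be compact and convex, and let $F$ be entire with $|F(\zeta)|\le C\exp(\max_{z\in K}\re\zeta^Tz)$. For each bounded neighborhood $W$ of $K$, there is $C'$ such that $|p(\partial)F(0)|\le C'\sup_W|p|$ for all polynomials $p$.}

\begin{lem}\label{lem:series}
Every function holomorphic on $\Omega_\rho$ can be written as $\sum_jc_jE_{\zeta_j}$, where $\zeta_j\ne0$ and $\sum_j|c_j|e^{rh(\zeta_j)}<\infty$ for every $r\in(0,1)$.
\end{lem}

\begin{proof}
Fix a dense sequence $(\zeta_j)$ in $\Cb^d\setminus\{0\}$. The sequences $(c_j)$ in the statement form a Fr\'echet space with norms $\|c\|_r=\sum_j|c_j|e^{rh(\zeta_j)}$. Summation maps it continuously into the Fr\'echet space $\Oc(\Omega_\rho)$ of holomorphic functions. By the Banach--Schauder lemma, this map is onto if the closure of the image of each ball $\{\|c\|_r\le1\}$ is a neighborhood of zero. By the bipolar theorem and the density of $(\zeta_j)$, it suffices to prove equicontinuity of the set of $\mu\in\Oc(\Omega_\rho)'$ with $|\mu(E_\zeta)|\le e^{rh(\zeta)}$ for all $\zeta$.

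Let $X$ be the Banach space of entire functions with $\|F\|_X=\sup|F|e^{-rh}<\infty$, and fix $r'\in(r,1)$. Consider the continuous functionals $F\mapsto p(\partial)F(0)$ on $X$, where $p$ is a polynomial with $\sup_{r'\Omega_\rho}|p|\le1$. They are pointwise bounded by the quoted theorem, hence uniformly bounded. For $F(\zeta)=\mu(E_\zeta)$ we have $p(\partial)F(0)=\mu(p)$. Thus $|\mu(p)|\le C\sup_{r'\Omega_\rho}|p|$, with $C$ independent of $\mu$. Since $\Omega_\rho$ is convex, polynomials are dense in $\Oc(\Omega_\rho)$, and equicontinuity follows.
\end{proof}

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The implication (c)$\Rightarrow$(a) is immediate.

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
We use the notation of Appendix~\ref{app:semigroup}. Fix $r\in(0,1)$. By Lemma~\ref{lem:summation}, there are finite sums $Q_j=\sum_nc_{j,n}\Pi_n$ that converge to $g\mapsto g(r\,\cdot)$ in operator norm on $\Gc$. The same coefficients define polynomials $Q_jf$ on $\Cb^d$, and $Q_j(f\circ L)=(Q_jf)\circ L$ for every real contraction $L$.

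Let $z\in\Omega_\rho$, and take $w$ from Lemma~\ref{lem:reach}. For all $z'$ in a neighborhood of $z$, the matrix $G(w)-G(z')$ is positive definite. Define a real matrix $L$ by
\[
 L\re w=\re z',\qquad L\im w=\im z',\qquad Le_3=\cdots=Le_d=0 .
\]
Then $Lw=z'$, and the inequality between the Gram matrices says that $\|L\|\le1$. By \eqref{eq:rank}, $f\circ L\in\Gc$ and
\[
 |(Q_i-Q_j)f(z')|=|(Q_i-Q_j)(f\circ L)(w)|\le C_wM^{s+1}\|f\|\,\|Q_i-Q_j\|_{\Gc\to\Gc}.
\]
Hence $Q_jf$ converges locally uniformly on $\Omega_\rho$ to a holomorphic function $F_r$.

For $x\in B\setminus\{0\}$, take $L=xe_1^T/|x|$. Then $Q_jf(x)=Q_j(f\circ L)(|x|e_1)\to f(rx)$. So $F_r(z/r)$ is holomorphic on $r\Omega_\rho$ and equals $f$ on $rB$. These extensions agree by the identity theorem, and the domains $r\Omega_\rho$ exhaust $\Omega_\rho$.
\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
We may assume $f\ne0$. Write $f=\sum_jc_jE_{\zeta_j}$ as in Lemma~\ref{lem:series}, and put $h_j=h(\zeta_j)$ and $a_j=|c_j|e^{h_j}$. Then $\sum_ja_je^{-\delta h_j}<\infty$ for every $\delta>0$. Choose $J_1<J_2<\cdots$ with $\sum_{j\ge J_n}a_je^{-h_j/n}\le2^{-n}$. Set $\delta_j=1/n$ for $J_n\le j<J_{n+1}$, and $\delta_j=1$ for $j<J_1$. Then
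\[
 \delta_j\to0,\qquad C_0:=\sum_ja_je^{-\delta_jh_j}<\infty .
\]
Let $(t_j,b_j)$ be given by Lemma~\ref{lem:dual} for $\zeta_j$, and define
\[
 k=\sum_ja_je^{\delta_jh_j}K_{t_j,b_j}.
\]
For $x\in B$ we have
\[
 K_{t_j,b_j}(x,x)=e^{-t_j(1+\re b_j)(1-|x|^2)}\le e^{-(1-\rho)(1-|x|^2)h_j/4}.
\]
Since $\delta_j\to0$, the series converges locally uniformly on $B\times B$. Thus $k$ is an isotropic kernel, and it satisfies \eqref{eq:inv} by Lemma~\ref{lem:mehler}. The Cauchy--Schwarz inequality and \eqref{eq:expnorm} give
\[
 f\otimes\bar f\preceq C_0\sum_ja_je^{\delta_jh_j}e^{-2h_j}E_{\zeta_j}\otimes\overline{E_{\zeta_j}}\preceq C_0(1-\rho^2)^{-d/2}k .
\]
By \eqref{eq:member}, $f\in\Hc_k$. The real kernel $k+\bar k$ has all the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extremal}}

\begin{proof}[Proof of (i)]
The first assertion follows from Theorem~\ref{thm:main}, because $k_\rho$ satisfies \eqref{eq:inv}.

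For the second, fix $\eta\in(0,1/2)$. Given $\zeta\ne0$, take $(t,b)$ from Lemma~\ref{lem:dual}. Let $b'=(1-\eta)b$ and $t/(1-\eta)\le t'\le t/(1-\eta)+1$. From $q_{b'}\ge(1-\eta)q_b-\eta$ and $q_{b'}\ge-2$, we get $t'q_{b'}\ge tq_b-2\eta t-2$. Therefore
\[
 \ell_\zeta(t',b')\le2(1+\eta')h(\zeta)+2,\qquad\eta'=2\eta/(1-\rho).
\]
Any quadratic form $\sum_{i,j}v_i\bar v_jK_{t',b}(x_i,x_j)$ is the squared norm of a vector depending holomorphically on $b$, so it is subharmonic in $b$. Since $|b'|\le(1-\eta)\rho$, the bound on the Poisson kernel gives
\[
 K_{t',b'}\preceq\frac2\eta\int_0^{2\pi}K_{t',\rho e^{i\theta}}\,\frac{d\theta}{2\pi}.
\]
Insert both estimates in \eqref{eq:expnorm} and integrate over the unit interval of values of $t'$. By \eqref{eq:krho} and \eqref{eq:member}, $\|E_\zeta\|_{k_\rho}\le Ce^{(1+\eta')h(\zeta)}$, where $C$ does not depend on $\zeta$.

If $f$ is holomorphic near $\overline{\Omega_\rho}$, it is holomorphic on $R\Omega_\rho$ for some $R>1$. Lemma~\ref{lem:series}, applied to $f(R\,\cdot)$, gives $f=\sum_jc_jE_{\zeta_j}$ with $\sum_j|c_j|e^{rh(\zeta_j)}<\infty$ for all $r<R$. Choosing $1+\eta'<R$, we see that this series converges absolutely in $\Hc_{k_\rho}$.
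\end{proof}

\begin{proof}[Proof of (ii)]
The upper bound is \eqref{eq:inv}. If it were strict, Theorem~\ref{thm:main} would extend all members of $\Hc_{k_\rho}$ to $\Omega_{\rho'}$ for some $\rho'<\rho$. By the closed graph theorem, the extension map into $\Oc(\Omega_{\rho'})$ would be continuous. So $k_\rho$ would extend to a function $K(z,w)$ on $\Omega_{\rho'}\times\Omega_{\rho'}$, holomorphic in $(z,\bar w)$. By the identity theorem,
\[
 K(z,w)^2\big[(1-z^T\bar w)^2-\rho^2(1-z^Tz)(1-\bar w^T\bar w)\big]=1 .
\]
The bracket vanishes at $z=w=ir_\rho e_1\in\Omega_{\rho'}$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ps}}

\begin{proof}[Proof of (i)]
Sufficiency was noted in Section~\ref{sec:setup}. Suppose $M_s(k)=1$. An idempotent of norm one is self-adjoint, so $k(Px,y)=k(x,Py)$ for every coordinate projection $P$ of rank $s$. Since $s<d$, the projection $P_1$ is a product of such projections. They commute, so the same identity holds for $P_1$.

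Put $\psi(a,b)=k(ae_1,be_1)$ for $a,b\in(-1,1)$. Let $u,v$ be unit vectors and $c=u^Tv$. Rotating first $v$ and then $u$ to $e_1$ gives
\[
 k(au,bv)=\psi(ac,b)=\psi(a,bc).
\]
In particular $\psi(a,b)=\psi(ab/r,r)$ whenever $|b|<r<1$. Hence $\psi(a,b)=\phi(ab)$ for some function $\phi$, and $k(x,y)=\phi(x^Ty)$.

Apply Theorem~\ref{thm:main} with $\rho=0$ to $k(\cdot,re_1)$ and let $r\to1$. This shows that $\phi(t)=\sum_na_nt^n$ on $(-1,1)$. Finally, $(n!)^2a_n=\partial_a^n\partial_b^n\psi(0,0)\ge0$ because $\psi$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of (ii)]
If $k_*\preceq k\preceq M^2k_*$ for a dot-product PS-kernel $k_*$, then $k^{P_s}\preceq M^2k_*^{P_s}\preceq M^2k_*\preceq M^2k$. This proves sufficiency.

Conversely, write $\Hc^{(d)}$ and $\|\cdot\|_d$ for the space and norm of $k^{(d)}$. Restriction from $\Hc^{(d)}$ to $\Hc^{(s)}$ is contractive, and each $g\in\Hc^{(s)}$ has an extension of the same norm \cite{paulsen}. Apply $C_{P_s}$ to that extension. It follows that $g$, regarded as a function of the first $s$ variables on $B_d$, satisfies $\|g\|_s\le\|g\|_d\le M\|g\|_s$. Moreover, $\|g\|_d$ is nondecreasing in $d$.

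The limit $\|g\|_*=\lim_d\|g\|_d$ is an $O(s)$-invariant Hilbert norm on $\Hc^{(s)}$. Its reproducing kernel satisfies $k_*^{(s)}\preceq k^{(s)}\preceq M^2k_*^{(s)}$. It is isotropic, and it is continuous because it is dominated by a continuous kernel.

Let $g\in\Hc^{(s+1)}$ and $d>s$. On $B_d$, the function $g(x_1,\ldots,x_s,0)$ is the restriction of $g(x_1,\ldots,x_s,x_{d+1})$. By isotropy, the latter has norm $\|g\|_{d+1}$. Letting $d\to\infty$ gives
\[
 \|g\circ P_s\|_*\le\|g\|_* .
\]
By (i), $k_*^{(s+1)}$ is a dot-product PS-kernel for $s\ge2$. The same inequality shows that, among all extensions of a member of $\Hc^{(s)}$ to $B_{s+1}$, the one independent of $x_{s+1}$ has the least $*$-norm. This extension preserves the $*$-norm, so $k_*^{(s)}$ is the restriction of $k_*^{(s+1)}$. Hence one series $\phi$ serves in all dimensions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radial}}

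Suppose that the RKHS on $Z$ is closed under $C_{P_s}$. Then $k^{P_s}\preceq M^2k$ on $Z$ for some $M$, and hence on a ball contained in $Z$. Both sides are translation invariant. After translating and rescaling, we may assume that the inequality holds on $B$.

The function $g(x)=\varphi(|P_sx-e_1/4|)$ belongs to $\Gc$. Lemma~\ref{lem:sector}, which allows $s=1$, shows that
\[
 t\mapsto T(t)g(e_1/2)=\varphi(|e^{-t}/2-1/4|)
\]
is analytic at $t=\log2$. Thus $\tau\mapsto\varphi(|\tau|)$ is analytic at $0$.

By Bochner's theorem, $\varphi(|x|)=\int e^{i\omega^Tx}d\nu(\omega)$ for a finite rotation-invariant measure $\nu$. A measure on the line whose characteristic function is analytic at $0$ has an exponential moment \cite[Section 7.1]{lukacs}. Applying this to the marginals of $\nu$ gives $\int e^{c|\omega|}d\nu<\infty$ for some $c>0$.

Since $g$ is in the RKHS on $B$, we have $g(x)=\int e^{i\omega^Tx}u(\omega)\,d\nu(\omega)$ on $B$ for some $u\in L^2(\nu)$. By the Cauchy--Schwarz inequality, $|u|\,d\nu$ has an exponential moment, so the integral is real analytic on $\R^d$. Its derivative in $x_d$ vanishes on $B$, and hence everywhere. Therefore $\omega_du(\omega)=0$ for $\nu$-almost every $\omega$.

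By rotation invariance, $\nu$ gives no mass to $\{\omega_d=0\}\setminus\{0\}$. So $u\,d\nu$ is concentrated at the origin and $g$ is constant. Then $\varphi(|x|)$ is constant near $0$. Being real analytic on $\R^d$, it is constant everywhere, contrary to the assumption.\qed

\subsection{Proof of Corollary~\ref{cor:linear}}

The closed sets $\{U\in O(d):k^U\preceq n^2k\}$, $n\ge1$, cover $O(d)$. By Baire's theorem one of them has interior, and finitely many of its translates cover $O(d)$. Hence $\|C_U\|\le c$ for all $U$, with a constant $c$. Applying this to $U$ and $U^{-1}$ gives $c^{-2}k\preceq k^U\preceq c^2k$.

The Haar average $\tilde k=\int k^U\,dU$ is therefore an isotropic kernel with the same space of functions as $k$. We have $M_2(\tilde k)<\infty$, so Theorem~\ref{thm:main} applies with some $\rho<1$.

On $\R^d$, the same argument gives $\tilde k^{P_2}\preceq M^2\tilde k$ for some $M$. This inequality passes to the kernel $\tilde k(Rx,Ry)$ on $B$, with the same $M$, for every $R>0$. So each member extends holomorphically to $\bigcup_{R>0}R\,\Omega_\rho=\Cb^d$.\qed

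\end{document}
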